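# What Are Good Experts Worth? Minimax Regret for One-sided Lipschitz Rewards and First-price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a first-price auction, raising a bid slightly costs little, while lowering it slightly may cost everything. Han, Zhou, Flores, Ordentlich and Weissman captured this asymmetry by the notion of a *good expert*, and used it to compete with Lipschitz bidding policies. We ask what minimax regret follows from an *arbitrary* pattern of goodness relations, that is, from an arbitrary asymmetric metric on the actions. We introduce a two-scale *duel dimension* $D(\varepsilon,\eta)$ and prove that the minimax regret against $K$ experts is
$$\sqrt{T\sup_{\varepsilon,\eta}\varepsilon\eta D(\varepsilon,\eta)},$$
up to an additive $\log K$ and factors polynomial in $\log T$ and $\log\log K$. The upper bound holds even when no action is good for more than two experts. For first-price auctions we remove the additive term and determine the minimax regret against every class of bidding policies, up to logarithmic factors. This identifies exactly which oracles admit $\widetilde O(\sqrt T)$ regret, and they include one with quadratically larger entropy than the Lipschitz oracle. Finally, we prove that sublinear regret against all fixed actions is possible if and only if finitely many good experts cover the actions at every scale.

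## 1 Introduction

Display advertising is now sold largely through first-price auctions, where errors in the two directions have very different costs. A bid that is one cent too high wastes a cent, and a bid that is one cent too low loses the item. The same asymmetry appears when one posts a price or buys resources to meet an unknown demand. Nearby actions may then perform very differently, so the theory of learning in metric spaces does not apply.

Han, Zhou, Flores, Ordentlich and Weissman [HZF+20] found a way to exploit the asymmetry. They call an expert *$\Delta$-good* if it never trails another expert by more than $\Delta$ in a single round. Unless $\Delta$ is very small, one such expert reduces the minimax regret with $K$ experts from $\Theta(\sqrt{T\log K})$ to $\Theta(\sqrt{T\Delta\log K})$. Their ChEW policy arranges the Lipschitz bidding policies in a tree, attaches a good expert to each node, and attains $\widetilde O(\sqrt T)$ regret. They also show that the regret against monotone policies is linear.

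These results concern one pattern of goodness, in which a single expert protects all the others, and trees built from that pattern. In general, a learner may know for each ordered pair of actions how far the second can fall behind the first. What minimax regret does such a table imply? In first-price auctions, what is the regret against an arbitrary oracle? And are good experts necessary for learning, or merely convenient?

### 1.1 Our Contributions

First, we determine the minimax regret for every table and every finite class of experts, up to logarithmic factors and an additive $\log K$ (Theorem 1). Such a term is already present in the good-expert bound of [HZF+20]. The answer depends only on which *pairs* of actions have a common good action, provided that the two sides of a pair are measured at different scales.

Second, we determine the minimax regret in first-price auctions against every class of bidding policies, finite or infinite, up to logarithmic factors (Theorem 2). The two scales become the profit margin and the gap between two bids. In particular, $\widetilde O(\sqrt T)$ regret is attainable against all policies whose *squared margin* is Lipschitz. The chaining bound of [HZF+20] gives $T^{2/3}$ for this class.

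Third, we show that covers by good experts are necessary for competing with all fixed actions (Theorem 3). The usual packing argument is unavailable here, because packing numbers do not control covering numbers in an asymmetric space.

### 1.2 Related Prior Work

The closest work is [HZF+20], whose managers and dummy experts we reuse in Section 4. Good experts were applied to bidding with hints in [ZHZ+22], and a related hierarchy was applied to bilateral trade in [DDFS26]. The algorithms of [KSS24] compete with all bidding policies when values are stochastic and hidden from the competitors. One-sided Lipschitz or ordered rewards under partial feedback are studied in [CGGG17, DGSW23, Zuo26]. To our knowledge, matching bounds for arbitrary classes of bidding policies were not known.

For symmetric metrics, see [KSU19, CGGG17]. Sequential fat-shattering governs online regression with absolute loss [RST15], but the sequential Rademacher complexity of auction rewards is linear even for constant bids. The sequential minimax dimension of [RaST23] characterizes learnability for all bounded losses and leaves a polynomial gap in the rates. When it is of order $1/\gamma$ at scale $\gamma$, the resulting bounds are $\Omega(1)$ and $\widetilde O(T^{2/3})$.

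We borrow the following tools:

- the stochastic form of minimax regret [AABR09];
- the use of negative drift to absorb fluctuations [RS14];
- covers obtained by recording the mistakes of a version-space algorithm [Lit88, BPS09, DSBS15];
- the $\log\log$ region-growing argument for directed graphs [Sey95] (see also [BFHL25]);
- a rounding idea from the asymmetric $k$-center problem [Arc01].

### 1.3 Notation

We write $z_+=\max\{z,0\}$, and $c,C$ denote positive absolute constants. Throughout, $T\ge2$ and $L=\lceil\log_2T\rceil$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$ and, for a class of $K$ experts, powers of $\log\log K$.

### 1.4 Organization

Section 2 states the results. Sections 3 and 4 develop the arguments for general rewards and for auctions, respectively. Section 5 gives consequences and limitations, and the appendices complete the proofs.

## 2 Problem Formulation

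At time $t$ the learner sees a context $x_t$ and chooses an action $a_t\in\mathcal A_{x_t}$. She earns $r_t(a_t)$ and observes the whole function $r_t:\mathcal A_{x_t}\to[0,1]$. She knows in advance that
$$r_t(g)\ge r_t(a)-d_{x_t}(a,g)\qquad\text{for all }a,g. \tag{1}$$
Here $d_x$ takes values in $[0,1]$, vanishes on the diagonal and satisfies the triangle inequality, but need not be symmetric. Any list of goodness relations takes this form after passing to shortest paths. We say that $g$ is *$\Delta$-good for $a$* if $d_x(a,g)\le\Delta$.

An expert is a map $f$ with $f(x)\in\mathcal A_x$, and we abbreviate $r_t(f)=r_t(f(x_t))$. The minimax regret against a nonempty class $\mathcal F$ is
$$R_T(\mathcal F)=\inf_\pi\sup_{(x_t,r_t)_{t\le T}}\Big(\sup_{f\in\mathcal F}\sum_{t=1}^T r_t(f)-\mathbb E\sum_{t=1}^T r_t(a_t)\Big).$$
To avoid measurability questions, the policy $\pi$ uses countably supported distributions.

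**Definition 1 (Duel).** For $\varepsilon,\eta>0$, the ordered pair $(a,b)$ is an *$(\varepsilon,\eta)$-duel* at $x$ if no action $g$ satisfies both $d_x(a,g)<\varepsilon$ and $d_x(b,g)<\eta$. For sets of experts, we write $Y_0\perp_xY_1$ if $(f_0(x),f_1(x))$ is such a duel for all $f_0\in Y_0$ and $f_1\in Y_1$.

**Definition 2 (Duel Dimension).** Fix $(\varepsilon,\eta)$. Set $D(\emptyset)=-1$, and $D(Y)\ge0$ for nonempty $Y$. For $k\ge0$, declare $D(Y)\ge k+1$ if there are a context $x$ and sets $Y_0,Y_1\subseteq Y$ with $Y_0\perp_xY_1$ and $D(Y_0),D(Y_1)\ge k$. The dimension $D(Y)$ is the largest value obtained in this way, possibly infinite. We write $D(\varepsilon,\eta)$ for $D(\mathcal F)$.

Duels exist only when $\varepsilon,\eta\le1$. The two sides $Y_0,Y_1$ are disjoint, so $D(Y)\le\log_2|Y|$. With a single context, $D(\varepsilon,\eta)=\lfloor\log_2\alpha\rfloor$, where $\alpha$ is the greatest length of a sequence of experts in which $(f_i,f_j)$ is a duel whenever $i<j$.

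For any function $D$ of two scales, put
$$\Lambda_T(D)=\sup_{\varepsilon,\eta>0}\min\Big\{T\varepsilon,\;T\eta,\;\sqrt{T\varepsilon\eta D(\varepsilon,\eta)}\Big\}.$$

**First-price auctions.** The context determines a value $v(x)\in[0,1]$. The setting of [HZF+20] is the case $x=v$. A bid $b$ earns $(v(x_t)-b)\mathbf 1(b\ge m_t)$, where the highest other bid $m_t\in[0,1]$ is adversarial and is revealed after the round. Experts do not bid above the value.

We describe an expert by its *margin* $s_f(x)=v(x)-f(x)$. A margin $s$ earns $s\mathbf 1(s\le w_t)$, where $w_t=v(x_t)-m_t$. Let $R_T^{\rm FP}(\mathcal F)$ be the minimax regret in this game.

These rewards satisfy (1) with $d(s,g)=s-g$ for $g\le s$ and $d(s,g)=s$ for $g>s$. A pair $s<s'$ is a $(\rho,\gamma)$-duel exactly when
$$\rho\le s\le s'-\gamma. \tag{2}$$
Define $\operatorname{fat}(\rho,\gamma)$ as in Definition 2, requiring $(s_{f_0}(x),s_{f_1}(x))$ to satisfy (2) for all $f_0\in Y_0$ and $f_1\in Y_1$. This is the sequential fat-shattering dimension with gap $\gamma$, except that margins below $\rho$ may not take part in the shattering.

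### 2.1 Main Results

**Theorem 1.** Every class satisfies $R_T(\mathcal F)\ge\Lambda_T(D)/16$. If $2\le|\mathcal F|=K<\infty$ and $\Gamma=\sup_{\varepsilon,\eta}\varepsilon\eta D(\varepsilon,\eta)$, then
$$\frac{\sqrt{T\Gamma}-\log_2K}{16}\le R_T(\mathcal F)\le C\Big(\sqrt{T\Gamma}\,\log^{3/2}T+\log K\Big)(\log\log 4K)^2 .$$

Thus $R_T+\log K=\widetilde\Theta(\sqrt{T\Gamma}+\log K)$ for every system of one-sided constraints. In auctions the additive term disappears, and the lower bound survives although the adversary has far fewer reward functions.

**Theorem 2.** For every nonempty class $\mathcal F$ of bidding policies,
$$\frac{c\,\Lambda_T(\operatorname{fat})}{\sqrt{\log T}}-2\le R_T^{\rm FP}(\mathcal F)\le C\big(\Lambda_T(\operatorname{fat})+1\big)\log^3T .$$

For the last result, suppose that there is one context and every action is an expert. Let $N(\Delta)$ be the smallest size of a set that contains a $\Delta$-good action for each action.

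**Theorem 3.** Let $\Delta\in(0,1]$. If $\log N(\Delta)>CT\log T$, then $R_T(\mathcal A)\ge\Delta T/8$. Consequently, $R_T(\mathcal A)=o(T)$ if and only if $N(\Delta)<\infty$ for every $\Delta>0$.

## 3 A Chaining without Good Experts

We first show that duels force regret. We then show that the absence of duels gives enough control of variances to run a chaining argument.

### 3.1 The Cost of a Duel

Suppose $Y_0\perp_xY_1$, and let $A_i$ be the set of actions recommended by $Y_i$ at $x$. With $d_x(A,g)=\inf_{a\in A}d_x(a,g)$, define
$$r^0(g)=(\varepsilon-d_x(A_0,g))_+,\qquad r^1(g)=(\eta-d_x(A_1,g))_+ .$$
Both functions satisfy (1) by the triangle inequality, and their supports are disjoint by Definition 1.

For $n$ rounds, present $x$ and independently use $r^1$ with probability $p=\varepsilon/(\varepsilon+\eta)$, and $r^0$ otherwise. Every action has mean reward at most $\varepsilon\eta/(\varepsilon+\eta)$. If $r^1$ occurs $X$ times, every expert in $Y_0$ earns $\varepsilon(n-X)$ and every expert in $Y_1$ earns $\eta X$. By Lemma 7, the expected advantage of the winning side over the learner is at least
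$$(\varepsilon+\eta)\,\mathbb E(X-np)_+\ge\frac14\min\Big\{\frac{n\varepsilon}2,\frac{n\eta}2,\sqrt{n\varepsilon\eta}\Big\}. \tag{3}$$

Suppose $k=\min\{D(\varepsilon,\eta),T\}\ge1$. Play $k$ blocks of length $n=\lfloor T/k\rfloor$, each inside the winning side of the preceding block, and give zero rewards in the remaining rounds. An expert in the final set wins every block. Multiplying (3) by $k$ and using $kn\ge T/2$ gives $R_T\ge\Lambda_T(D)/16$.

For a finite class and $\varepsilon,\eta\le1$, we have $\sqrt{T\varepsilon\eta D}\le T\min\{\varepsilon,\eta\}+\log_2K$. Hence $\sqrt{T\Gamma}\le\Lambda_T(D)+\log_2K$, which completes the lower bounds of Theorem 1.

### 3.2 A Directed Graph of Experts

Now let $|\mathcal F|=K$. Given a context $x$ and scales $(\varepsilon,\eta)$, draw an arc $f\to f'$ when $(f(x),f'(x))$ is *not* a duel. Against a stochastic adversary, an arc limits how far $f'$ can jump above $f$.

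Below, $\mathbb E_t$ conditions on the rounds before $t$, and *predictable* means determined by those rounds.

**Lemma 1.** Fix a finite set of pairs of scales. There are a random sequence $(x_t,r_t)$ with finitely many outcomes and predictable $x_t$, and predictable numbers $\delta_t(f)\in[0,1]$, such that
$$R_T(\mathcal F)\le1+\mathbb E\max_{f\in\mathcal F}\sum_{t=1}^T\big(r_t(f)-\mathbb E_tr_t(f)-\delta_t(f)\big). \tag{4}$$
Moreover, for each fixed pair $(\varepsilon,\eta)$ and each arc $f\to f'$ at $x_t$,
$$\mathbb E_t\big(r_t(f')-r_t(f)-\eta\big)_+\le\varepsilon+\delta_t(f). \tag{5}$$

Inequality (5) adds along directed paths, so we want to group the experts into sets with short paths in both directions. Put
$$\ell=\lceil\log_2\log_2K\rceil+3,\qquad \kappa=4\ell+3 .$$

**Lemma 2.** Fix $x$ and $(\varepsilon,\eta)$. Every $Y\subseteq\mathcal F$ with $D(Y)\le k$ has a partition with two properties:

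1. Within each part, every expert reaches every other by a path of at most $\kappa$ arcs that stays in the part.
2. For each integer $j\ge0$, at most $81^j$ parts have dimension $k-j$.

The second property makes the partition cheap to describe over time. A part that takes many bits to name also has a much smaller dimension.

### 3.3 A Hierarchy of Predictable Nets

A path is useful only if its vertices have small $\delta_t$, and the set of such experts changes from round to round. We therefore apply Lemma 2 at every time, for every dyadic threshold on $\delta_t$. Doing this along the hyperbola $\varepsilon\eta=\sigma^2$ controls jumps of every size, and hence the variance. Write $G(f)=\sum_t\delta_t(f)$.

**Lemma 3.** Let $\sigma>0$, and suppose that (5) holds for the pairs $(\sigma^2/\eta,\eta)$ with $\eta\in\{1,\frac12,\dots,2^{-L}\}$. There is a family $\mathcal N$ of predictable $\mathcal F$-valued sequences with
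$$\log|\mathcal N|\le CL^2\lfloor\Gamma/\sigma^2\rfloor$$
such that, for every outcome and every $f\in\mathcal F$, some $h\in\mathcal N$ satisfies
$$\sum_{t=1}^T\mathbb E_t\big(r_t(f)-r_t(h_t)\big)^2\le8\kappa^2LT\sigma^2+8\kappa\big(1+G(f)\big). \tag{6}$$

The product of the entropy and the first term of (6) is $\widetilde O(T\Gamma)$ at every scale. The second term is paid for by the drift $-G(f)$ in (4). Appendix B.4 chains these nets to prove the upper bound of Theorem 1.

## 4 A Near-optimal Bidding Policy for Every Oracle

Margins lie on a line, which lets us turn the absence of duels into an actual good expert. We use this to build a hierarchy of the ChEW type for an arbitrary class.

### 4.1 Predicting the Margin

Round margins down to $\bar s_f=\lfloor Ts_f\rfloor/T$, which costs an expert at most $1$ in total. Define $\bar D(\rho,\gamma)$ as in Definition 2, now requiring the rounded margins at $x$ to equal a constant $s$ on $Y_0$ and a constant $s'$ on $Y_1$, with $(s,s')$ satisfying (2).

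Call a set of margins *$(\rho,\gamma)$-free* if it contains no pair satisfying (2). A *predictor* outputs at time $t$ a set of multiples of $1/T$ in $[0,1]$, as a function of $x_1,\dots,x_t$.

**Lemma 4.** If $\bar D(\rho,\gamma)<\infty$, there is a family of at most $T^{3\bar D(\rho,\gamma)}$ predictors whose outputs are all $(\rho,\gamma)$-free. For every $f\in\mathcal F$ and every context sequence, one of them contains $\bar s_f(x_t)$ in its output at every time $t$.

**Lemma 5.** Let $\bar\Lambda=\Lambda_T(\bar D)$ and $\Lambda=\Lambda_T(\operatorname{fat})$. Then
$$R_T^{\rm FP}\ge\bar\Lambda/16-1,\qquad \bar\Lambda\le2\Lambda+2,\qquad \Lambda\le2\sqrt{3L}\,\bar\Lambda+2 .$$

To prove Theorem 2, it remains to attain regret $O(L^3\Lambda_0)$, where $\Lambda_0=\bar\Lambda+1$. We may assume $\Lambda_0\le T/2$. Let $\varepsilon_0$ be the power of two in $[\Lambda_0/T,2\Lambda_0/T)$, and let $\mathcal Q$ consist of the powers of two in $[\varepsilon_0,1]$. Since $T\varepsilon_0>\bar\Lambda$,
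$$\bar D(\rho,\gamma)\le\frac{\Lambda_0^2}{T\rho\gamma}\qquad\text{for }\rho,\gamma\in\mathcal Q. \tag{7}$$

### 4.2 The Policy

Define $J$ by $2^{-J}=\varepsilon_0^2$. A *manager* at level $j\in\{0,\dots,J\}$ is a choice of one predictor from Lemma 4 for each $(\rho,\gamma)\in\mathcal Q^2$ with $\rho\gamma\ge2^{-j}$. Its *employees* are its extensions to level $j+1$. There is a single root, because $\bar D(1,1)=0$.

At time $t$ each manager holds a set $B$ of margins. The root holds all multiples of $1/T$ in $[0,v(x_t)]$. Every other manager intersects its parent's set with the outputs of its predictors. If the result is empty, it keeps one element of its parent's set instead.

These sets are nonempty and nested. At level $j$ they are $(\rho,\gamma)$-free for all $\rho,\gamma\in\mathcal Q$ with $\rho\gamma\ge2^{-j}$.

**Lemma 6.** Let $B$ be held at level $j$, and suppose $s^*=\max B\ge2\varepsilon_0$. Choose $\eta\in\mathcal Q$ with $2\eta\le s^*<4\eta$, and put
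$$\varepsilon=\max\{2^{-j}/\eta,\varepsilon_0\},\qquad \Delta=4\min\{\varepsilon,\eta\}.$$
Then some $g\in B$ is $\Delta$-good for all of $B$.

*Proof.* All rewards on $B$ lie in $[0,4\eta]$, which settles the case $\varepsilon\ge\eta$. Otherwise $B$ is both $(\varepsilon,\eta)$-free and $(\eta,\varepsilon)$-free. For $s\in B$ with $s\ge\varepsilon$, the first property gives $s>s^*-\eta\ge\eta$, and the second then gives $s>s^*-\varepsilon$.

Let $g$ be the smallest element of $B$ that is at least $\varepsilon$. Larger margins in $B$ exceed $g$ by less than $\varepsilon$, and smaller ones earn less than $\varepsilon$. So $g$ is $\varepsilon$-good for all of them. ∎

Each manager now acts as follows, and the bidder follows the root.

1. If $s^*<2\varepsilon_0$, play any margin in $B$.
2. Otherwise, if $\varepsilon=\varepsilon_0$, play the dummy margin $g$ from Lemma 6.
3. Otherwise, choose among the employees and the dummy by exponential weighting, using a separate copy of the algorithm for each value of $\eta$. An option with expected reward $r$ is charged the loss $r_t(g)+\Delta-r\in[0,8\eta]$. A manager with only one employee simply follows it.

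Step 3 never occurs at level $J$. Appendix B.7 gives the tuning and the regret analysis.

## 5 Further Discussions

### 5.1 Pairwise Good Experts Suffice

If the only constraint is that one designated expert is $\Delta$-good, then $\Gamma=\Delta\lfloor\log_2K\rfloor$. Theorem 1 thus recovers the rate of [HZF+20] up to logarithmic factors.

Suppose only that, at each context, every *two* experts have a common $\Delta$-good action. Every duel then has $\min\{\varepsilon,\eta\}\le\Delta$, so $\Gamma\le\Delta\log_2K$ and the regret is still $\widetilde O(\sqrt{T\Delta\log K}+\log K)$. This includes problems where no action is good for three experts, so that a cover by good experts needs at least $K/2$ elements.

For a concrete family, let the learner buy a bundle $b\in\mathbb R_+^n$ with $\|b\|_1\le1$ and earn $(1+u_t(b)-\|b\|_1)/2$. Here $u_t$ is an arbitrary nondecreasing function into $[0,1]$. Simultaneous all-pay auctions with monotone combinatorial values have this form. Up to additive constants, these are exactly the rewards allowed by
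$$d(a,g)=\tfrac12\big(\|g\|_1-\|a\|_1+\mathbf 1(a\not\le g)\big).$$
For any $K$ bundles of norm at most $1/2$, with $\ell_1$ packing numbers $M(\cdot)$, we have
$$\Gamma=\Theta\Big(\sup_{\varepsilon}\varepsilon\log M(\varepsilon)\Big).$$

To see this, take $g=a\vee b$, which shows that a duel requires $\|a-b\|_1\ge2\min\{\varepsilon,\eta\}$. Conversely, sort a $4\varepsilon$-separated set by increasing norm. For $i<j$ we have $\|(a_j-a_i)_+\|_1\ge2\varepsilon$. Since $d(a,g)<1/4$ forces $g\ge a$, the pair $(a_i,a_j)$ is an $(\varepsilon,1/4)$-duel. So the rate here is set by packing numbers, however large the bracketing numbers are.

### 5.2 Stronger Oracles

Theorem 2 gives an exact criterion for square-root regret:
$$R_T^{\rm FP}(\mathcal F)=\widetilde O(\sqrt T)\quad\Longleftrightarrow\quad \operatorname{fat}(\rho,\gamma)\le\frac{\operatorname{polylog}(2/(\rho\gamma))}{\rho\gamma}\ \text{ for all }\rho,\gamma\in(0,1].$$
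For sufficiency, scales below $1/T$ contribute at most $1$ to $\Lambda_T$. For necessity, take $T=\lceil(\rho\gamma)^{-3}\rceil+T_0$ with a large constant $T_0$. Then $T\min\{\rho,\gamma\}\ge T^{2/3}>\Lambda_T$, so $\rho\gamma\operatorname{fat}(\rho,\gamma)\le\Lambda_T^2/T$.

Lipschitz policies have dimension $O(1/\gamma)$, which leaves room at small margins. Let $\mathcal F_{\rm sq}$ consist of all policies $0\le f(v)\le v$ for which $(v-f(v))^2$ is $4$-Lipschitz. It contains every $1$-Lipschitz policy that does not overbid.

A pair satisfying (2) has squares at least $2\rho\gamma$ apart. The entropy bound for Lipschitz functions [KT59] therefore gives $\operatorname{fat}(\rho,\gamma)\le C/(\rho\gamma)$, and hence
$$R_T^{\rm FP}(\mathcal F_{\rm sq})=\widetilde O(\sqrt T).$$
For small $\Delta$, the margins of this class can be chosen freely from $\{\Delta,2\Delta\}$ at points of $[1/2,1]$ spaced $\Delta^2$ apart. Its uniform entropy is thus $\Omega(\Delta^{-2})$, for which the ChEW bound is of order at least $T^{2/3}$.

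### 5.3 Limitations

The additive term in Theorem 1 cannot be dropped. Let the actions be the subsets of $\{1,\dots,K\}$ of size one or two, with $d(a,g)=\mathbf 1(a\not\subseteq g)$, and let the experts be the singletons. There are no duels, so $\Gamma=0$. Yet the adversary can keep a random quarter of the surviving singletons in each round and reward the actions that meet it. This forces regret $\frac12\min\{T,\lfloor\log_4K\rfloor\}$.

Theorem 1 therefore does not determine the regret of an individual problem when $\log K$ dominates $\sqrt{T\Gamma}$. We also make no claim that our logarithmic factors are optimal or that our policies are computationally efficient.

## Appendix A. Auxiliary Lemmas

**Lemma 7.** If $X\sim\mathrm{Bin}(n,p)$ and $V=np(1-p)$, then $\mathbb E(X-np)_+\ge\frac14\min\{V,\sqrt V\}$.

*Proof.* For $Z=X-np$ we have $\mathbb EZ^4\le3V^2+V$. Hölder's inequality gives $V^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$, so $2\mathbb EZ_+=\mathbb E|Z|\ge V/\sqrt{3V+1}$. ∎

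**Lemma 8 ([FS97]).** Consider $N$ experts with losses in $[0,\beta]$, one of which has total loss at most a known number $H$. Suitably tuned exponential weighting has regret at most $\sqrt{2\beta H\log N}+\beta\log N$ against the best expert.

## Appendix B. Deferred Proofs

### B.1 Proof of Lemma 1

At each context $x$, restrict the learner to a finite set $\mathcal A_x'$. It consists of the experts' actions and, for each arc at each fixed pair of scales, one action $g$ witnessing that the pair is not a duel. The reward vectors on $\mathcal A_x'$ that satisfy (1) form a polytope $\mathcal P_x$.

For $y\in\mathbb R^{\mathcal F}$, define $V_T(y)=\max_fy_f$ and
$$V_{t-1}(y)=\sup_x\min_p\max_{r\in\mathcal P_x}\Big[V_t\big(y+(r(f(x)))_f\big)-\langle p,r\rangle\Big],$$
where $p$ ranges over distributions on $\mathcal A_x'$. Playing the minimizers guarantees regret at most $V_0(0)$.

Each $V_t$ is convex, so the maximum may be restricted to the vertices of $\mathcal P_x$. By von Neumann's theorem, the inner value equals
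$$\max_P\Big[\mathbb E_PV_t\big(y+(r(f(x)))_f\big)-\max_{g\in\mathcal A_x'}\mathbb E_Pr(g)\Big],$$
where $P$ ranges over distributions on these vertices.

In each round, choose $x_t$ within $1/T$ of the supremum and draw $r_t$ from an optimal $P$. Telescoping gives (4), with
$$\delta_t(f)=\max_{g\in\mathcal A'_{x_t}}\mathbb E_tr_t(g)-\mathbb E_tr_t(f).$$
If $g$ witnesses the arc $f\to f'$, then $r_t(g)\ge r_t(f')-\eta$ and $r_t(g)\ge r_t(f)-\varepsilon$. Hence
$$(r_t(f')-r_t(f)-\eta)_+\le r_t(g)-r_t(f)+\varepsilon,$$
and taking expectations gives (5). ∎

### B.2 Proof of Lemma 2

*A superadditive weight.* For nonempty $Z\subseteq\mathcal F$, let $\Phi(Z)$ be the maximum of $\sum_i3^{D(Z_i)}$ over sequences of nonempty subsets of $Z$ with $Z_i\perp_xZ_j$ whenever $i<j$. The function $\Phi$ is monotone. Concatenating sequences shows that
$$\Phi(Z\cup Z')\ge\Phi(Z)+\Phi(Z')\qquad\text{if }Z\perp_xZ'. \tag{8}$$

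We claim that a sequence whose union has dimension at most $n$ has sum at most $3^{n+1}$. This is clear for $n=-1$. For the induction step, we may assume that the union has dimension exactly $n$. Take the first $i$ with $D(Z_1\cup\dots\cup Z_i)=n$. The sets before $Z_i$ have a union of dimension at most $n-1$. So do the sets after $Z_i$, since otherwise the whole union would have dimension at least $n+1$. The sum is therefore at most $3^n+3^n+3^n$. It follows that
$$3^{D(Z)}\le\Phi(Z)\le3^{D(Z)+1}\le K^4. \tag{9}$$

*Splitting a set of large diameter.* Suppose that some $f\in Z$ cannot reach all of $Z$ by paths of at most $2\ell+1$ arcs inside $Z$. For $0\le i\le2\ell+1$, let $F_i$ be the set it reaches in at most $i$ such steps, and put
$$p_i=\frac{\Phi(F_i)}{\Phi(Z)},\qquad q_i=\frac{\Phi(Z\setminus F_i)}{\Phi(Z)}.$$
These numbers lie in $[K^{-4},1]$. No arc leads from $F_i$ to $Z\setminus F_{i+1}$, so (8) gives $p_i+q_{i+1}\le1$.

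We claim that $p_i^2+q_i^2\le1$ for some $i$. Otherwise, for every $i\le2\ell$,
$$p_{i+1}^2>1-q_{i+1}\ge p_i,\qquad q_i^2>1-p_i\ge q_{i+1}.$$
Iterating from the two ends shows that $p_\ell$ and $q_{\ell+1}$ are both at least $K^{-4\cdot2^{-\ell}}>1/2$. This contradicts $p_\ell+q_{\ell+1}\le1$. Hence $Z$ splits into two nonempty sets without increasing the sum of the squared weights.

*The partition.* Starting from $Y$, split until every part has diameter at most $2\ell+1$. By (9), the parts $Y_i$ satisfy $\sum_i9^{D(Y_i)}\le9^{k+1}$. For $j\ge1$, at most $9^{j+1}\le81^j$ of them have dimension $k-j$.

Any two parts of dimension $k$ are joined by arcs in both directions, since otherwise $D(Y)\ge k+1$. Merge all such parts. Their union has dimension $k$ and diameter at most $2(2\ell+1)+1=\kappa$. ∎

### B.3 Proof of Lemma 3

Let $\mathcal S=\{1,\frac12,\dots,2^{-L}\}$. First fix $\eta\in\mathcal S$, and put $\varepsilon=\sigma^2/\eta$ and $D=D(\varepsilon,\eta)\le\lfloor\Gamma/\sigma^2\rfloor$.

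*A decoder.* There are $M=T(L+1)$ steps, indexed by $(t,\tau)$ with $\tau\in\mathcal S$ and performed in order of $t$. A *word* assigns to each step a symbol $(j,i)$ with $j\ge0$ and $1\le i\le81^j$, such that the $j$'s sum to at most $D$. There are at most $(81(M+1))^D$ words.

Given a word, the decoder keeps a set $Y$, initially $\mathcal F$. At step $(t,\tau)$ it does the following.

1. It forms the active set $A=\{f\in\mathcal F:\delta_t(f)\le\tau\}$.
2. It partitions $Y\cap A$ by Lemma 2 at the context $x_t$, with $k=D(Y)$, using a fixed rule.
3. It reads $(j,i)$ and lets $Z$ be the $i$-th part of dimension $k-j$, or the empty set if there is none.
4. It outputs $Z\cup(\mathcal F\setminus A)$. If $j\ge1$ and $Z\ne\emptyset$, it replaces $Y$ by $Z$.

For a fixed word, the outputs are predictable. For every outcome and every $f$, some word keeps $f$ in all outputs: name the part containing $f$ when $f$ is active, and use $(0,1)$ otherwise. Then $f$ stays in $Y$ and each symbol lowers $D(Y)$ by exactly $j$, so the $j$'s sum to at most $D$.

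*The net.* Choose one word for each $\eta\in\mathcal S$, and let $B_t$ be the intersection of all their outputs at time $t$. Let $h_t$ minimize $\delta_t$ over $B_t$, with fixed choices for ties and for empty $B_t$. The family $\mathcal N$ of these sequences has the claimed size.

Given an outcome and $f$, choose the words so that $f\in B_t$ for all $t$. Fix $t$, and let $\tau$ be the smallest element of $\mathcal S$ with $\tau\ge\delta_t(f)$. Then $\tau\le2\delta_t(f)+1/T$.

Both $f$ and $h_t$ are active at step $(t,\tau)$. For every $\eta$, they therefore belong to one part $Z$, all of whose members are active. Put $u=r_t(f)-r_t(h_t)$. Adding (5) along a path in each direction gives
$$\mathbb E_t(|u|-\kappa\eta)_+\le2\kappa\big(\sigma^2/\eta+\tau\big)\qquad\text{for all }\eta\in\mathcal S .$$

Now use $\mathbb E_tu^2=2\int_0^1\mathbb E_t(|u|-y)_+\,dy$. Bound the integrand by $1$ for $y\le\kappa2^{-L}$, and by the last display on each interval $[\kappa\eta,2\kappa\eta]\cap[0,1]$. This yields
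$$\mathbb E_tu^2\le\frac{2\kappa}T+4\kappa^2(L+1)\sigma^2+4\kappa\tau\le8\kappa^2L\sigma^2+8\kappa\delta_t(f)+\frac{6\kappa}T .$$
Summing over $t$ proves (6). ∎

### B.4 Proof of the Upper Bound in Theorem 1

Fix $\Gamma'>\Gamma$, and put $H=\sqrt{L^3T\Gamma'}$ and $J=\lceil\log_2\log_2K\rceil$. For $0\le j\le J$, let $\sigma_j^2=2^{-j}L^2\Gamma'$. Apply Lemma 1 with all the pairs of scales that Lemma 3 needs for these values.

Let $\mathcal N_j$ be the net at scale $\sigma_j$, and let $\mathcal N_{J+1}$ consist of the $K$ constant sequences. Then $\log|\mathcal N_j|\le C2^j$ for all $j\le J+1$, and $\mathcal N_0$ has a single element $h^0$.

For predictable sequences $h,h'$, define
$$S(h)=\sum_t\big(r_t(h_t)-\mathbb E_tr_t(h_t)\big),\qquad W(h,h')=\sum_t\mathbb E_t\big(r_t(h_t')-r_t(h_t)\big)^2 .$$
The martingale $S(h')-S(h)$ has increments bounded by $2$. Since $e^z\le1+z+z^2$ for $z\le1$,
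$$\mathbb E\exp\Big(\lambda\big(S(h')-S(h)\big)-\lambda^2W(h,h')\Big)\le1\qquad\text{for }0<\lambda\le\tfrac12 .$$

Set $\lambda_j=\min\{1/(32\kappa^2),\,2^j/(\kappa H)\}$ and
$$U_j=\max_{h\in\mathcal N_j,\;h'\in\mathcal N_{j+1}}\big[S(h')-S(h)-\lambda_jW(h,h')\big].$$
Jensen's inequality gives
$$\mathbb EU_j\le\frac{\log(|\mathcal N_j||\mathcal N_{j+1}|)}{\lambda_j}\le C(\kappa^22^j+\kappa H). \tag{10}$$

Given an outcome and $f$, choose $h^j\in\mathcal N_j$ satisfying (6), and let $h^{J+1}\equiv f$. Then
$$W(h^j,h^{j+1})\le32\kappa^22^{-j}H^2+32\kappa(1+G(f)).$$
Because $J+1\le\kappa$, we obtain $\sum_j\lambda_jW(h^j,h^{j+1})\le32\kappa^2H+1+G(f)$. Telescoping gives
$$S(f)-G(f)\le S(h^0)+\sum_{j=0}^JU_j+32\kappa^2H+1 .$$
The right side does not depend on $f$, and $\mathbb ES(h^0)=0$. By (4) and (10), $R_T\le C\kappa^2(H+\log K)$. Letting $\Gamma'\downarrow\Gamma$ completes the proof. ∎

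### B.5 Proof of Lemma 4

A predictor is specified by at most $\bar D(\rho,\gamma)$ corrections $(t,s)$ at distinct times. There are at most $(1+T(T+1))^{\bar D}\le T^{3\bar D}$ such lists.

The predictor keeps a nonempty set $Y$, initially $\mathcal F$. At time $t$, let $Y_s=\{f\in Y:\bar s_f(x_t)=s\}$. Without a correction, it outputs $\{s:\bar D(Y_s)=\bar D(Y)\}$. This set is $(\rho,\gamma)$-free, since a pair in it satisfying (2) would raise the dimension of $Y$. With a correction $(t,s)$, it outputs $\{s\}$ and replaces $Y$ by $Y_s$ if that set is nonempty.

To follow $f$, make a correction exactly when the default output misses $\bar s_f(x_t)$. Each correction keeps $f$ in $Y$ and lowers $\bar D(Y)$, so at most $\bar D(\rho,\gamma)$ are needed. ∎

### B.6 Proof of Lemma 5

Consider a split in the definition of $\bar D$, with context $x$ and rounded margins $s<s'$. For $n$ rounds, independently take $w_t=\min\{s'+1/T,v(x)\}$ with probability $p=s/s'$, and $w_t=\min\{s+1/T,v(x)\}$ otherwise. Every bid has mean reward at most $s+1/T$.

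Experts on the first side earn at least $ns$. Those on the second side earn at least $s'X$, where $X\sim\mathrm{Bin}(n,p)$. The expected advantage of the better side is therefore at least $s'\mathbb E(X-np)_+-n/T$. The first term is bounded by (3) with $\varepsilon=s\ge\rho$ and $\eta=s'-s\ge\gamma$. The block argument of Section 3.1, with $m_t=1$ in the remaining rounds, gives $R_T^{\rm FP}\ge\bar\Lambda/16-1$.

For the two comparisons, scales below $2/T$ contribute at most $2$, so assume $\rho,\gamma\ge2/T$. Rounding changes a gap by less than $1/T$. Hence $\bar D(\rho,\gamma)\le\operatorname{fat}(\rho,\gamma/2)$, and so $\bar\Lambda\le2\Lambda+2$.

Conversely, unfold the definition of $\operatorname{fat}$ into a binary tree of depth $n=\min\{\operatorname{fat}(\rho,\gamma),T\}$, with an expert at each leaf. Two paths have the same contexts up to and including the node where they separate. At that node, their rounded margins satisfy (2) at scales $(\rho/2,\gamma/2)$. The two paths thus need different predictors in Lemma 4, so $n\le3L\bar D(\rho/2,\gamma/2)$. Capping a dimension at $T$ does not change $\Lambda_T$, and the last inequality follows. ∎

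### B.7 Proof of Theorem 2

The lower bound follows from Lemma 5. For the upper bound, consider a manager at level $j<J$. By Lemma 4 and (7), the logarithm of its number of employees is at most
$$3\log T\sum_{\substack{\rho,\gamma\in\mathcal Q\\ \rho\gamma\ge2^{-j-1}}}\frac{\Lambda_0^2}{T\rho\gamma}\le H_j:=\frac{CL^22^j\Lambda_0^2}{T}.$$

All its employees play within its set $B$. In the rounds handled by Steps 1 and 2, it therefore loses at most $4T\varepsilon_0\le8\Lambda_0$ in total to any of them.

In Step 3 we have $\eta\Delta\le4\cdot2^{-j}$ and $\eta<2^{-j}/\varepsilon_0$. The number $\Delta$ depends only on $(j,\eta)$, and the dummy has total loss at most $T\Delta$. With at least two employees, adding the dummy at most doubles the logarithm of the number of options. By Lemma 8, the copy indexed by $\eta$ has regret at most
$$C\sqrt{T2^{-j}H_j}+C\eta H_j\le CL\Lambda_0+C\eta H_j .$$
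There are at most $L+1$ copies, and their values of $\eta$ sum to at most $2^{1-j}/\varepsilon_0$. The manager thus has regret $O(L^2\Lambda_0)$ against each employee.

For any $f$, Lemma 4 supplies a chain of managers from the root to level $J$ whose sets always contain $\bar s_f(x_t)$. The last one uses only Steps 1 and 2, so it loses at most $8\Lambda_0+1$ to $f$. Summing over the $J\le2L$ links gives regret $O(L^3\Lambda_0)$. Finally, $\Lambda_0\le2\Lambda_T(\operatorname{fat})+3$ by Lemma 5. ∎

### B.8 Proof of Theorem 3

Put $\varepsilon=\Delta/2$, and suppose that some policy has worst-case regret less than $\varepsilon T/4$. Let
$$U(a)=\{g:d(a,g)\le\varepsilon\},\qquad n=(2T)^T,\qquad k=(e^2n)^4 .$$
We claim that some countably supported distribution $\nu$ satisfies
$$\nu(U(a))\ge1/k\qquad\text{for every }a. \tag{11}$$
Assume that there is none.

*Actions that the policy misses.* Let $r^a=(\varepsilon-d(a,\cdot))_+$. We choose $a_1,\dots,a_n$ successively. For an index set $I$ with $|I|<T$, let $p_I$ be the law of the policy's next action after it has seen the rewards $r^{a_i}$, $i\in I$, in increasing order. Define weights by $\omega(\emptyset)=1$ and
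$$\omega(I\cup\{i\})=\omega(I)\,\frac{1+k\,p_I(U(a_i))}{n}$$
whenever $|I|<T$ and $i$ exceeds all elements of $I$.

At stage $i$, let $\nu_i$ be the $\omega$-weighted average of $p_I$ over $I\subseteq\{1,\dots,i-1\}$ with $|I|<T$. Since (11) fails, we can choose $a_i$ with $\nu_i(U(a_i))<1/k$. The total weight grows by a factor of at most $1+2/n$ at each stage, so it never exceeds $e^2$.

Take any $I$ of size $T$, and let $q_1,\dots,q_T$ be the probabilities appearing in $\omega(I)$. Since $k^q\le1+kq$ for $q\in[0,1]$,
$$k^{\sum_tq_t}\le\prod_t(1+kq_t)\le e^2n^T\le k^{T/4}.$$
The policy thus earns at most $\varepsilon T/4$ on this reward sequence. An action that is $(\varepsilon/2)$-good for all $a_i$ with $i\in I$ would earn at least $\varepsilon T/2$, contrary to the regret guarantee. Hence every action is $(\varepsilon/2)$-good for fewer than $T$ entries of the list.

*A hidden leaf.* Place $a_1,\dots,a_n$ at the leaves of a $2T$-ary tree of depth $T$, and pick a leaf uniformly at random. At time $t$ use the reward $(\varepsilon/2-d(A_t,\cdot))_+$, where $A_t$ consists of the leaves below its ancestor at depth $t$.

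The chosen leaf earns $\varepsilon/2$ in each round. Given the past, any action has a positive reward for fewer than $T$ of the $2T$ equally likely children. The expected regret is therefore at least $\varepsilon T/4$. This contradiction proves (11).

*Rounding.* Draw $s=\lfloor k\log k\rfloor+1$ independent actions from $\nu$. By (11), each $U(g)$ misses the sample with probability at most $e^{-s/k}<1/k$. Fix a sample for which the actions $g$ with this property have $\nu$-mass less than $1/k$.

By (11) again, each $U(a)$ contains some $g$ for which $U(g)$ meets the sample. The triangle inequality gives $N(\Delta)\le s$, so $\log N(\Delta)\le CT\log T$.

This proves the first assertion, and with it the necessity of finite covers. For sufficiency, exponential weighting over a cover gives $R_T\le T\Delta+\sqrt{T\log N(\Delta)}$ for every $\Delta>0$. ∎
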